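\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{tm}{Theorem}[section]
\newtheorem{pn}{Proposition}[section]
\newtheorem{cy}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{appxlem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Rea}{\mathrm{Re}\,}

\begin{document}

\title{Tail Extrapolation under Extremal Clustering:\\ A Sharp Variance Bound and Its Attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Value-at-Risk (VaR) is often estimated by extrapolating a Pareto tail from an intermediate threshold to a probability $d$ times smaller. We determine how much precision this step can guarantee when extremes cluster in an unknown way. We work at one time point in the setting of \citet{LP}, with geometrically decaying dependence, fixed $d$, and asymptotically negligible bias. Variance is measured in units of the variance of the empirical log-threshold of the local window. With $\ell=\log d$, the smallest asymptotic variance of the log-VaR that an estimator based on the window can guarantee over all cluster shapes is $(\ell/2+\sqrt{1+\ell^2/4})^2$. This exceeds the value $1+\ell^2$ available under independence. Extrapolation with a power-weighted Hill estimator has exactly this variance for every cluster shape. The worst case of the Weissman estimator is $(1+\ell)^2$, which for $d\le12.3$ is worse than not extrapolating. We also obtain the sharp constant for Expected Shortfall when the extreme value index is below one, and for VaR under tail expansions of any finite order with known exponents.

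\section{Introduction}
A model for the tail of a loss distribution is useful because it lets moderate extremes inform us about rarer ones. The method of \citet{W78} estimates an intermediate quantile, estimates the extreme value index $\gamma$ by the method of \citet{H75}, and moves along the fitted Pareto tail to a probability $d$ times smaller. Theory usually lets $d\to\infty$, so that only the error of the index matters. In risk management, however, $d$ is often small. It is about $10$ for the $99\%$ VaR in \citet{MF00}.

\citet{LP} take this finite horizon seriously. They study a locally stationary series with a time-varying index, and $d$ runs from $2.2$ to $7.9$ in their application. Their Theorem 7.1 gives the joint limit of the local threshold and the local Hill estimator. Both have variance $\gamma^2S/k$, where $k$ is the effective number of exceedances and $S$ measures extremal clustering. If $r$ denotes their correlation and $\ell=\log d$, the log-VaR has variance
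\begin{equation}\label{eq:intro}
\frac{\gamma^2S}{k}\,(1+2r\ell+\ell^2).
\end{equation}
We call the multiplier of $\gamma^2S/k$ the \emph{variance factor}. Li and Peng note that $r>0$ for an autoregression. They state that $r=0$ under exact Pareto tails, and their simulations use the resulting factor $1+\ell^2$. The empirical quantile, which needs no tail model, has factor $d$. What is the smallest factor that any method can guarantee when the shape of the clusters is unknown?

We answer this question at a fixed time point and for fixed $d$, assuming geometrically decaying dependence and negligible bias. The answer is
\begin{equation}\label{eq:kappa1}
\kappa^2=\Bigl(\frac{\ell}{2}+\sqrt{1+\frac{\ell^2}{4}}\Bigr)^2,\qquad 1+\ell^2<\kappa^2<\min\{d,(1+\ell)^2\}.
\end{equation}

There are four results. First, $r$ is never negative, and it comes arbitrarily close to one among stationary processes with exact Pareto margins. The Weissman estimator can therefore be less precise than the empirical quantile, by a variance ratio approaching $4/e$. A loss also occurs for persistent Gaussian GARCH dynamics.

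Second, no estimator based on the local window has a variance factor below $\kappa^2$ for all cluster shapes, when $k$ is the expected number of exceedances in the window. The bound is local asymptotic minimax. It covers estimators that use the time order of the data, and even estimators that are told the cluster shape. The least favorable cluster is a plateau followed by geometric decay.

Third, the bound is attained by replacing the Hill estimator in the Weissman formula by a power-weighted version. The variance factor is then exactly $\kappa^2$ for every cluster shape, so a standard error needs only $\gamma$ and $S$.

Fourth, the matching bounds extend to Expected Shortfall (ES) when $\gamma<1$. For VaR, they extend to tail models with any finite number of higher-order terms whose exponents are known. There $\kappa$ is the norm of a shift operator on the model.

Three lines of earlier work are relevant. Limit theory for tail estimators under dependence is due to \citet{Hs91} and \citet{D00,D03}, among others. \citet{D03} treats extreme quantiles, mainly for $d\to\infty$, and \citet{D08} compares direct and model-based estimators. Our central limit theorem is a local version of this theory. Weighted Hill estimators were introduced by \citet{CDM85}, and bias-reduced versions for time series are studied by \citet{HMZ16} and \citet{CG18}. Our index estimator belongs to the class of \citet{CDM85}. What is new is the choice of weight and its optimality. Finally, \citet{D01}, \citet{BBW06} and \citet{N14} prove lower bounds for independent data, and we borrow their device of perturbing only the tail. We know of no earlier sharp bound for extrapolation at a finite horizon under clustering.

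The analytic tools are classical. The equality of the two variances behind \eqref{eq:intro} is an instance of the isometry of \citet{BHS65}. Our weights solve an interpolation problem of the type of \citet{CF11}, and their construction as a quotient of extremal functions follows \citet{S67}. Interpolation alone gives no statistical lower bound, because the extremal function need not describe a possible cluster. We prove that it always does, using a total positivity theorem of \citet{KP60}.

Section \ref{sec:ex} gives an example and Section \ref{sec:model} the assumptions. Section \ref{sec:est} constructs the estimator, and Section \ref{sec:lb} states the lower bound. Section \ref{sec:risk} gives explicit formulas for VaR and ES, and Section \ref{sec:concl} concludes. The Appendix contains the proofs.

\section{A motivating example}\label{sec:ex}
Consider the strictly stationary integrated GARCH process
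\begin{equation}\label{eq:igarch}
X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=1+aX_{t-1}^2+(1-a)\sigma_{t-1}^2,\qquad 0<a<1,
\end{equation}
with independent standard normal $\varepsilon_t$. Its extreme value index is $1/2$, and a small $a$ makes volatility move slowly. Proposition \ref{pn:garch} shows that the correlation in \eqref{eq:intro} tends to $0.627\ldots$ as $a\to0$. Table \ref{tab} lists the resulting variance factors. The entries are values of the formulas proved below, with the limit in the sample size taken first.

\begin{table}[h]
\centering
\caption{Asymptotic variance of the log-VaR, in units of $\gamma^2S/k$}\label{tab}
\medskip
\begin{tabular}{llcccc}
\toprule
estimator & dependence & $d=2.2$ & $d=4$ & $d=7.9$ & $d=20$\\
\midrule
empirical quantile & any & 2.20 & 4.00 & 7.90 & 20.00\\
Weissman & $r=0$ & 1.62 & 2.92 & 5.27 & 9.97\\
Weissman & \eqref{eq:igarch}, $a\to0$ & 2.61 & 4.66 & 7.87 & 13.73\\
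Weissman & worst case & 3.20 & 5.69 & 9.41 & 15.97\\
estimator \eqref{eq:new} & any & 2.16 & 3.65 & 6.11 & 10.88\\
\bottomrule
\end{tabular}
\end{table}

For $d$ between $2.2$ and $7.9$, the second row suggests that extrapolation removes a quarter to a third of the variance. In the GARCH limit, it instead increases the variance over nearly the whole range, although the Pareto model is asymptotically correct. The last row shows that the loss can be avoided. Our lower bound shows that this row cannot be improved for all cluster shapes at once. At $d=2.2$, the gain that can be guaranteed is only $2\%$.

\section{A framework for tail extrapolation}\label{sec:model}
As in \citet{ZW09} and \citet{LP}, let $\{e_t\}$ be i.i.d., let $\mathcal F_t=(\ldots,e_{t-1},e_t)$, and suppose that
\[
X_{t,n}=H_n(t/n,\mathcal F_t),\qquad W_t=\log\max(X_{t,n},1).
\]
We allow $H_n$ to depend on $n$, so that the upper and lower bounds concern the same class. Fix $u\in(0,1)$ and $d>1$. For an intermediate order $m$, write $\alpha=m/n$ and $L=\log(n/m)$. Let $F_n$ be the distribution function of $H_n(u,\mathcal F_0)$, and put
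\[
Q_n(x)=\log F_n^{\leftarrow}(1-\alpha e^{-x}),\qquad x\ge-1.
\]
The threshold is $e^{Q_n(0)}$, and the target VaR is $q_n=e^{Q_n(\ell)}$. For a kernel $K$ and a bandwidth $h$, the local window is $\mathcal T_n=\{t:|t/n-u|\le h\}$. The weights $w_t\propto K((t/n-u)/h)$ sum to one, and $k=mh/\int K^2$. We write $I_t(x)=\mathbf 1\{W_t>Q_n(x)\}$ and $P_t(x)=EI_t(x)$.

\begin{assumption}[Kernel and rates]\label{as:k}
$K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$. Moreover, $\alpha\to0$, $h\to0$ and $mh/(\log n)^4\to\infty$.
\end{assumption}

\subsection{The tail model}
Fix $D\ge1$ and known exponents $\rho_0=\rho_1=0$ and $\rho_2,\ldots,\rho_D\le0$. Let $\G$ be the $(D+1)$-dimensional space of real functions $g$ on $\mathbb R$ with $\prod_{i=0}^D(\partial-\rho_i)g=0$, where $\partial$ denotes differentiation. For $D=1$, $\G$ consists of the affine functions, and we speak of the \emph{Pareto model}. The case $D=2$, $\rho_2<0$, adds the second-order term $e^{\rho_2x}$ used in bias reduction.

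\begin{assumption}[Margins]\label{as:m}
(i) $Q_n$ is absolutely continuous, $Q_n(-1)>0$, and $\operatorname{ess\,sup}_{x\ge-1}|Q_n'(x)-\gamma|\to0$ for some $\gamma>0$.

(ii) For each $x\ge-1$, $P_t(x)/\alpha\to e^{-x}$ uniformly in $t\in\mathcal T_n$. For each $\epsilon>0$ and all large $n$, $P_t(x)\le C_\epsilon\alpha e^{-(1-\epsilon)x}$ for all $t\in\mathcal T_n$ and $x\ge-1$.

(iii) $\sup_{x\ge-1}e^{x/2}\,|\alpha^{-1}\sum_tw_tP_t(x)-e^{-x}|=o(k^{-1/2})$.

(iv) There are $g_n\in\G$ with $\sup_{x\ge0}e^{-\epsilon x}|Q_n(x)-g_n(x)|=o(k^{-1/2})$ for each $\epsilon>0$.
\end{assumption}

Parts (iii) and (iv) say that the smoothing bias and the tail bias are negligible. For stationary data, (ii) and (iii) follow from (i).

\begin{example}[Smoothly varying tails]\label{ex:smooth}
Let $H_n=H$, with marginal survival function $c(v)y^{-1/\gamma(v)}\{1+O(y^{-\beta/\gamma(v)})\}$ uniformly in time $v$. Here $\beta>0$, and $c(\cdot)$ and $\gamma(\cdot)$ are positive and twice continuously differentiable. Suppose that at time $u$ there is a density, and that $y$ times the hazard rate tends to $1/\gamma(u)$. This gives (i). If $\sqrt{mh}\,(h^2L^2+\alpha^\beta)\to0$, the other parts hold with $D=1$.

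Indeed, $Q_n(x)=\gamma(u)\{L+x+\log c(u)\}+O(\alpha^\beta)$, which gives (iv). Put $\psi(v)=\log c(v)-Q_n(x)/\gamma(v)$, so that $|\psi'|+|\psi''|\le C(L+x)$. Since $hL\to0$, we have $P_t(x)=\alpha e^{-x}e^{\psi(t/n)-\psi(u)}\{1+O(\alpha^\beta)\}$, which gives (ii). Finally, $\sum_tw_t(t/n-u)=O(1/n)$. A Taylor expansion therefore bounds the difference in (iii) by $Ce^{-x+Ch(L+x)}\{h^2(L+x)^2+(L+x)/n+\alpha^\beta\}$.
\end{example}

\subsection{Extremal dependence}
Let $W_t^{(j)}$ be $W_t$ with $e_{t-j}$ replaced by an independent copy.

\begin{assumption}[Dependence]\label{as:d}
There are $C>0$, $\varrho\in(0,1)$ and random variables $\Theta_j\in[0,\infty)$ such that the following hold uniformly over times in $\mathcal T_n$.

(i) $\|W_t\|_2\le C$ and $\|W_t-W_t^{(j)}\|_2\le C\varrho^j$ for $j\ge0$.

(ii) $|\Cov(I_t(x),I_{t+j}(y))|\le C\alpha\varrho^j$ for $j\ge1$ and $x,y\ge-1$.

(iii) $\alpha^{-1}E[I_t(x)I_{t+j}(y)]\to R_j(x,y)\equiv E\min(e^{-x},\Theta_je^{-y})$ for each $j\ge1$ and $x,y\ge-1$.
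\end{assumption}

Part (i) is the geometric moment contraction of \citet{Wu05} on the log scale. Parts (ii) and (iii) are versions of the extremal dependence conditions of \citet{LP}. For a stationary series, $\Theta_j^\gamma$ is the spectral tail process of \citet{BS09}. We do not impose the bound on conditional densities used by Li and Peng, and no proof below relies on their theorems. We call $(H_n)$ \emph{admissible} if Assumptions \ref{as:k}--\ref{as:d} hold. Its clustering factor is
\[
S=1+2\sum_{j\ge1}E\min(1,\Theta_j).
\]

\begin{example}[Moving maxima with exact Pareto margins]\label{ex:mm}
Take $0=z_0\le z_1\le\cdots\le z_J$ and put $\omega_i=\sum_je^{-iz_j}$. Let $\xi_t$ be i.i.d.\ with
\[
P(\xi_t\le x)=\exp\Bigl\{-\sum_{i\ge1}\frac{e^{-ix}}{i\omega_i}\Bigr\},\quad x>0,
\qquad\text{and set}\qquad X_t=\exp\Bigl\{\gamma\max_{0\le j\le J}(\xi_{t-j}-z_j)\Bigr\}.
\]
Then $P(X_t\le e^{\gamma x})=\exp\{-\sum_ie^{-ix}/i\}=1-e^{-x}$, so the margin is exactly Pareto. We call $N(x)=\#\{j:z_j\le x\}$ the \emph{cluster profile}. A shock that exceeds the threshold by the factor $e^{\gamma x}$ produces $N(x)$ exceedances. The process is admissible by Lemma \ref{lem:mm}.
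\end{example}

\section{Estimation of extreme quantiles}\label{sec:est}
\subsection{Linear extrapolation rules}
The local empirical version of $Q_n$ is
\[
\hat Q(x)=\inf\Bigl\{y:\sum_tw_t\mathbf 1\{W_t>y\}\le\alpha e^{-x}\Bigr\},\qquad x\ge0.
\]
A \emph{rule} is a signed measure $\mu$ on $[0,\infty)$ made of finitely many atoms and a continuous density that is $O(e^{-\eta x})$ for some $\eta>1/2$. It is \emph{exact} if $\int g\,d\mu=g(\ell)$ for all $g\in\G$. Put
\[
\log\hat q_\mu=\int\hat Q\,d\mu,\qquad M_\mu(s)=\int e^{sx}\mu(dx)\quad(\Rea s\le1/2).
\]

\begin{tm}[Asymptotic normality]\label{tm:clt}
For each admissible sequence there is a positive measure $\Phi$ on $\mathbb R$, of total mass $S$, such that every exact rule satisfies
\begin{equation}\label{eq:V}
\sqrt k\,\log(\hat q_\mu/q_n)\to_dN\bigl(0,\gamma^2V(\mu)\bigr),\qquad V(\mu)=\int\bigl|M_\mu(\tfrac12+i\lambda)\bigr|^2\,\Phi(d\lambda).
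\end{equation}
\end{tm}

The empirical quantile is the rule $\delta_\ell$, and $V(\delta_\ell)=Sd$. The Weissman estimator is the rule $\mu_W=(1-\ell)\delta_0+\ell e^{-x}dx$, which is exact in the Pareto model. Li and Peng normalize the Hill estimator by the realized exceedance frequency instead of $\alpha$. Without ties, the two versions differ by $O_p(1/k)$.

\begin{pn}[The Weissman rule]\label{pn:w}
For each admissible sequence, $V(\mu_W)=S(1+2r\ell+\ell^2)$, where, with $0\log0=0$,
\begin{equation}\label{eq:r}
r=\frac1S\sum_{j\ge1}E\bigl[\min(1,\Theta_j)\,|\log\Theta_j|\bigr]\in[0,1].
\end{equation}
The supremum of $r$ over the processes of Example \ref{ex:mm} is one.
\end{pn}

Thus $r=0$ exactly when every $\Theta_j$ takes only the values $0$ and $1$. This is a property of the dependence, and exact Pareto margins do not imply it. The worst-case variance ratio to the empirical quantile is $(1+\ell)^2e^{-\ell}$. It exceeds one for $1<d\le12.3$ and equals $4/e$ at $d=e$.

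\begin{pn}[Persistent GARCH]\label{pn:garch}
Under Assumption \ref{as:k}, the process \eqref{eq:igarch} is admissible whenever $m$ satisfies the undersmoothing condition in Assumption \ref{as:m}(iv). With $\mathsf C$ denoting Catalan's constant,
\[
\lim_{a\to0}r=\frac12+\frac{\pi^3/32-\mathsf C}{\mathsf C-1/2}=0.627\ldots
\]
Hence $V(\mu_W)>V(\delta_\ell)$ for each $d\in(1,7.7]$ and all sufficiently small $a$.
\end{pn}

\subsection{A rule whose variance factor ignores the cluster shape}
By \eqref{eq:V}, the cluster shape drops out if $|M_\mu|$ is constant on the line $\Rea s=1/2$. To construct such a rule, write
\[
\langle f,g\rangle=\int_0^\infty f(x)\overline{g(x)}e^{-x}dx,\qquad T_yg=g(\cdot+y),\qquad \Lap g(s)=\int_0^\infty e^{(s-1)x}g(x)\,dx,
\]
and let $\|\cdot\|$ be the norm of this inner product. The shifts $T_y$ map $\G$ onto itself. Define
\begin{equation}\label{eq:kappa}
\kappa^2=\max_{0\ne f\in\G}\frac{\|T_\ell f\|^2}{\|f\|^2}=d\max_{0\ne f\in\G}\frac{\int_\ell^\infty f(x)^2e^{-x}dx}{\int_0^\infty f(x)^2e^{-x}dx}<d.
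\end{equation}
This is the largest eigenvalue of a matrix of order $D+1$. For $D=1$ it equals \eqref{eq:kappa1}.

\begin{tm}[The optimal rule]\label{tm:rule}
Let $\G$ be any tail model of Section \ref{sec:model}, and let $\ell>0$.

(i) The maximizer $f_*$ in \eqref{eq:kappa} is unique up to a scalar. Its sign can be chosen so that $N_*=T_\ell f_*$ is positive and nondecreasing on $[0,\infty)$.

(ii) There is an exact rule $\mu_*$ with $M_{\mu_*}=\kappa^2\Lap f_*/\Lap N_*$. Along every admissible sequence,
\[
\sqrt k\,\log(\hat q_{\mu_*}/q_n)\to_dN(0,\gamma^2S\kappa^2).
\]

(iii) Every other exact rule has $V(\mu)>S\kappa^2$ for some process of Example \ref{ex:mm}.
\end{tm}

\begin{remark}[Short horizons]
Since $\kappa^2<d$, the rule $\mu_*$ always improves on the empirical quantile. The gain is small at short horizons. The space $\G$ contains a function that vanishes to order $D$ at zero, so \eqref{eq:kappa} gives $1-\kappa^2/d=O(\ell^{2D+1})$ as $\ell\to0$.
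\end{remark}

\section{A lower bound for all estimators}\label{sec:lb}
Rules ignore the time order of the data, and one might hope to do better by declustering or filtering. Theorem \ref{tm:rule}(i) excludes a uniform gain, because it says that $N_*$ is a limit of rescaled cluster profiles.

In this section $K$ is the uniform kernel. It minimizes $\int K^2$, and $k=2mh$ is asymptotically the expected number of exceedances in the window. An \emph{estimator} is any positive measurable function of $(X_{t,n})_{t\in\mathcal T_n}$.

\begin{tm}[Local asymptotic minimax bound]\label{tm:lb}
Let Assumption \ref{as:k} hold with the uniform kernel. Fix $\gamma>0$, a cluster profile $N$, and $0\ne f\in\G$. There are laws $P_{n,\vartheta}$, $\vartheta\in\mathbb R$, of stationary processes with the following properties.

(i) $P_{n,0}$ is the law of Example \ref{ex:mm}. For each $\vartheta$, the sequence $P_{n,\vartheta}$ is admissible, with the same $\gamma$ and the same laws of the $\Theta_j$.

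(ii) Let $q_{n,\vartheta}$ be the VaR under $P_{n,\vartheta}$, and let the loss $\Lambda\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Every sequence of estimators satisfies
\begin{equation}\label{eq:lam}
\sup_{\mathcal V\subset\mathbb R\ \mathrm{finite}}\liminf_{n\to\infty}\max_{\vartheta\in\mathcal V}E_{n,\vartheta}\,\Lambda\Bigl(\sqrt k\log\frac{\hat q_n}{q_{n,\vartheta}}\Bigr)\ge E\,\Lambda\bigl(\gamma\sqrt S\,\kappa(N,f)\,Z\bigr),
\end{equation}
where $Z$ is standard normal and $\kappa(N,f)=|\langle T_\ell f,N\rangle|/(\|f\|\,\|N\|)$.

Moreover, $\sup_{N,f}\kappa(N,f)=\kappa$.
\end{tm}

\begin{cy}[The sharp variance factor]\label{cy:sharp}
Let Assumption \ref{as:k} hold with the uniform kernel. Say that estimators $\hat q_n$ guarantee the factor $c$ if, along every admissible sequence, $\sqrt k\log(\hat q_n/q_n)$ converges in distribution to a law with second moment at most $c\gamma^2S$. The smallest factor that can be guaranteed is $\kappa^2$.
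\end{cy}

\begin{remark}[Mild clustering]
The supremum is approached with long clusters, but much of the effect appears at small $S$. In the Pareto model, the orthonormal basis $1,x-1$ and \eqref{eq:mmV} give
\[
\max_f\kappa(N,f)^2=\frac{\omega_1}{S}\bigl\{1+(\ell+\bar z)^2\bigr\},\qquad \bar z=\omega_1^{-1}\sum_jz_je^{-z_j}.
\]
Take $z_j=j\log5$ and let $J\to\infty$. Then $S\to1.5$, close to the average estimate $1.46$ that Li and Peng report for the S\&P 500. At $d=2.2$ the bound is already above $2.01$, while $1+\ell^2=1.62$.
\end{remark}

\begin{remark}[Scope]
The alternatives depend on $n$, as in \citet{D01}. They obey the tail model above the threshold but not below it, which is what makes a larger $m$ useless. The bound is also a worst case over cluster shapes. A smaller factor is possible for a particular shape, as independent data show.
\end{remark}

\section{Risk measures in the Pareto model}\label{sec:risk}
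For $D=1$ the optimal rule has a simple form. Let $\hat b=e^{\hat Q(0)}$ and
\[
\hat\gamma_\theta=\theta^2\int_0^\infty\{\hat Q(x)-\hat Q(0)\}e^{-\theta x}dx,\qquad\theta\ge1.
\]
Suppose that the weights are equal and that $k_0=\alpha|\mathcal T_n|$ is an integer. If $X_{(1)}\ge\cdots\ge X_{(k_0+1)}\ge1$ are the largest observations in the window, then
\[
\hat\gamma_\theta=\theta\sum_{i=1}^{k_0}\Bigl(\frac i{k_0}\Bigr)^\theta\log\frac{X_{(i)}}{X_{(i+1)}}.
\]
The Hill estimator is $\hat\gamma_1$. Write $\kappa(\ell)=\ell/2+\sqrt{1+\ell^2/4}$ and $\theta(\ell)=\kappa(\ell)/\{\kappa(\ell)-1\}$. Define
\begin{equation}\label{eq:new}
\hat q_*=\hat b\,d^{\,\hat\gamma_{\theta(\ell)}},\qquad \widehat{\mathrm{ES}}_*=\frac{\hat b\,d^{\,\hat\gamma_{\hat\theta}}}{1-\hat\gamma_{\hat\theta}},\qquad\hat\theta=\theta\Bigl(\ell+\frac1{1-\hat\gamma_1}\Bigr),
\end{equation}
with $\widehat{\mathrm{ES}}_*=1$ if either index estimate entering it is at least one. The ES at time $u$ is $\mathrm{ES}_n=\int_0^\infty e^{Q_n(\ell+x)-x}dx$.

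\begin{cy}[VaR and ES]\label{cy:par}
Let $D=1$.

(i) We have $\kappa=\kappa(\ell)$, $N_*(x)\propto\kappa-1+x$, and $\hat q_{\mu_*}=\hat q_*$.

(ii) Fix $\gamma<1$ and put $\ell'=\ell+1/(1-\gamma)$. Along every admissible sequence with this index,
\[
\sqrt k\,\log(\widehat{\mathrm{ES}}_*/\mathrm{ES}_n)\to_dN\bigl(0,\gamma^2S\kappa(\ell')^2\bigr).
\]
With the uniform kernel, no estimator of the ES guarantees a smaller factor over these sequences.
\end{cy}

The constant part of $N_*$ describes a plateau of equal values, and its linear part describes geometric decay. Since $\kappa-1/\kappa=\ell$, we have $\kappa^2=1+\ell/\kappa+\ell^2$. Hence $\hat q_*$ has smaller asymptotic variance than the Weissman estimator exactly when $r>1/(2\kappa)$. In the GARCH limit, this holds at every horizon. Under independence, $\hat q_*$ pays the variance ratio $1/(1-\kappa^{-2}+\kappa^{-4})\le4/3$.

\section{Conclusion}\label{sec:concl}
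At a fixed extrapolation horizon and with negligible bias, the best variance factor that holds for all cluster shapes is the squared norm of the shift on the tail model. In the Pareto model it lies strictly between $1+\ell^2$ and the worst case of the Weissman estimator, and a change of weights in the Hill estimator attains it.

The results are asymptotic and pointwise in time. We have not studied uniform bands, finite-sample accuracy, or estimated higher-order exponents. The weights also change the bias, so the best rule at a threshold where bias and variance are of the same order remains to be found.

\appendix
\section{Appendix: proofs}
The letter $C$ stands for finite constants, and statements about $n$ hold for large $n$. Assumption \ref{as:k} gives $\max_tw_t\le C\alpha/k$ and $\sum_tw_tw_{t+j}\sim\alpha/k$ for each fixed $j$. Put
\[
\hat P(x)=\alpha^{-1}\sum_tw_tI_t(x),\qquad Z_n(x)=\sqrt k\{\hat P(x)-e^{-x}\},
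\]
\[
R(x,y)=e^{-\max(x,y)}+\sum_{j\ge1}\{R_j(x,y)+R_j(y,x)\}.
\]

\subsection{Auxiliary lemmas}
\begin{appxlem}[Covariances]\label{lem:cov}
Along an admissible sequence, $E[Z_n(x_n)Z_n(y_n)]\to R(x,y)$ whenever $x_n\to x>-1$ and $y_n\to y>-1$. For each $\epsilon>0$,
\begin{equation}\label{eq:dom}
\|Z_n(x)\|_2\le C_\epsilon e^{-(1/2-\epsilon)x},\qquad x\ge-1.
\end{equation}
There is a positive measure $\Phi$ of mass $S$ such that, for every rule,
\begin{equation}\label{eq:VR}
\iint e^{x+y}R(x,y)\,\mu(dx)\mu(dy)=\int|M_\mu(\tfrac12+i\lambda)|^2\,\Phi(d\lambda)=V(\mu).
\end{equation}
\end{appxlem}

\begin{proof}
By Assumption \ref{as:m}(iii), $|EZ_n(x)|\le o(1)e^{-x/2}$ uniformly. The covariance is $k\alpha^{-2}\sum_{s,t}w_sw_t\Cov(I_s(x_n),I_t(y_n))$. The contribution of each lag converges to the corresponding term of $R$. Moving arguments are allowed because the exceedance probabilities are monotone and their limits are continuous. Assumption \ref{as:d}(ii) dominates the sum over lags. Together with the Cauchy--Schwarz inequality and Assumption \ref{as:m}(ii), it also gives
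\[
\mathrm{Var}\,Z_n(x)\le C\sum_{j\ge0}\min\{\varrho^j,e^{-(1-\epsilon)x}\}\le C(2+x)e^{-(1-\epsilon)x}.
\]
This proves \eqref{eq:dom}.

Since $E\min(1,\Theta_j)\le C\varrho^j$, the series defining $R$ converges locally uniformly. Also $R(x+v,y+v)=e^{-v}R(x,y)$. Hence $e^{(x+y)/2}R(x,y)=\Gamma(x-y)$ for a continuous function $\Gamma$ with $\Gamma(0)=S$. It is positive definite because $R$ is a limit of covariances. Bochner's theorem gives $\Gamma(v)=\int e^{i\lambda v}\Phi(d\lambda)$, and Fubini's theorem gives \eqref{eq:VR}.
\end{proof}

\begin{appxlem}[Linearization and normality]\label{lem:clt}
Along an admissible sequence, every rule, exact or not, satisfies $\sqrt k\int(\hat Q-Q_n)\,d\mu\to_dN(0,\gamma^2V(\mu))$. Moreover, $\int_0^\infty|\hat Q-Q_n|e^{-x}dx=O_p(k^{-1/2})$.
\end{appxlem}

\begin{proof}
We use throughout that $\hat Q(x)>Q_n(y)$ if and only if $\hat P(y)>e^{-x}$.

\textbf{Step 1 (atoms).} This is the argument of \citet{G71}. Fix $x\ge0$ and put $Y_n=\sqrt k\{\hat Q(x)-Q_n(x)\}/\gamma$. For $v\in\mathbb R$, define $y_n$ by $Q_n(y_n)=Q_n(x)+\gamma v/\sqrt k$. Then $\sqrt k(y_n-x)\to v$, and
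\[
Y_n>v\iff Z_n(y_n)>\sqrt k(e^{-x}-e^{-y_n})=ve^{-x}+o(1).
\]
Lemma \ref{lem:cov} gives $Z_n(y_n)-Z_n(x)\to_p0$. For each $\epsilon>0$, the events $\{Y_n>v,\ e^xZ_n(x)<v-\epsilon\}$ and $\{Y_n\le v,\ e^xZ_n(x)>v+\epsilon\}$ therefore have vanishing probability. As $Z_n(x)$ is tight, a finite grid of values of $v$ gives $Y_n=e^xZ_n(x)+o_p(1)$.

\textbf{Step 2 (density).} Let $\varphi$ be the density part of $\mu$. We may take its exponent $\eta$ in $(1/2,1)$. Put $\Psi(v)=\int_0^\infty\mathbf 1\{e^{-x}<v\}\varphi(x)dx$. By Step 1, the event $\hat Q(0)>Q_n(-1)$ has probability tending to one. On this event,
\begin{equation}\label{eq:layer}
\hat Q(x)-Q_n(x)=\int_{-1}^\infty\bigl[\mathbf 1\{\hat P(y)>e^{-x}\}-\mathbf 1\{e^{-y}>e^{-x}\}\bigr]Q_n'(y)\,dy,
\end{equation}
and therefore
\[
\int_0^\infty(\hat Q-Q_n)\varphi\,dx=\int_{-1}^\infty\{\Psi(\hat P(y))-\Psi(e^{-y})\}Q_n'(y)\,dy.
\]
For $y\ne0$, we have $\Psi'(e^{-y})=e^y\varphi(y)\mathbf 1\{y>0\}$. The remainder
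\[
r_n(y)=\sqrt k\{\Psi(\hat P(y))-\Psi(e^{-y})\}Q_n'(y)-\gamma\Psi'(e^{-y})Z_n(y)
\]
thus tends to zero in probability for almost every $y$. Furthermore, $|\Psi(v')-\Psi(v)|\le C|v'^\eta-v^\eta|\le Cv^{\eta-1}|v'-v|$. By \eqref{eq:dom}, $\|r_n(y)\|_2\le Ce^{-(\eta-1/2-\epsilon)y}$. Uniform integrability and dominated convergence give $\int E|r_n(y)|dy\to0$. Combined with Step 1, this yields
\begin{equation}\label{eq:lin}
\sqrt k\int(\hat Q-Q_n)\,d\mu=\gamma\int e^xZ_n(x)\,\mu(dx)+o_p(1).
\end{equation}
Equation \eqref{eq:layer} also gives $\int|\hat Q-Q_n|e^{-x}dx\le Ck^{-1/2}\int_{-1}^\infty|Z_n(y)|dy$, which proves the last claim.

\textbf{Step 3 (normality).} First let $\mu$ have finite support and $V(\mu)>0$. The case $V(\mu)=0$ follows from Lemma \ref{lem:cov}. Put $\tilde W_t=E(W_t\mid e_{t-J_n},\ldots,e_t)$. By martingale convergence, Jensen's inequality and Assumption \ref{as:d}(i),
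\[
\|W_t-\tilde W_t\|_2\le\sum_{j>J_n}\|W_t-W_t^{(j)}\|_2\le n^{-3}
\]
for a suitable $J_n\asymp\log n$. Define $\tilde I_t$ and $\tilde Z_n$ from $\tilde W_t$. Let $\epsilon_t$ be the sum of $P\{I_t(x)\ne\tilde I_t(x)\}$ over the atoms $x$. Each term is at most $P_t(x-C/n)-P_t(x+C/n)+n^{-4}$. Assumption \ref{as:m}(iii) then gives $\sum_tw_t\epsilon_t=o(\alpha k^{-1/2})$. Hence $E|Z_n(x)-\tilde Z_n(x)|\to0$ at each atom.

The replacement changes the covariance of indicators at times $s$ and $t$ by at most $2(\epsilon_s+\epsilon_t)$. Lags up to $J_n$ thus change the covariances of $Z_n$ by $o(J_nk^{-1/2})$, and longer lags contribute $O(\varrho^{J_n})$. So $\int e^x\tilde Z_n\,d\mu$ has mean $o(1)$ and variance $V(\mu)+o(1)$. After centering, it is a sum of $J_n$-dependent terms whose third absolute moments add up to $O(k^{-1/2})$. For a centered $J_n$-dependent sum of variance one, \citet[Theorem 2.6]{CS04} bound the Kolmogorov distance to the standard normal law by $75(10J_n+1)^2$ times the sum of the third absolute moments. Here the bound is $O(k^{-1/2}\log^2n)\to0$.

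For a general rule, $e^{x/2}\mu(dx)$ is finite and $\Gamma$ is bounded and uniformly continuous. There are thus finitely supported $\mu'$ with $V(\mu-\mu')$ arbitrarily small. By Lemma \ref{lem:cov} and dominated convergence, $E\{\int e^xZ_n\,d(\mu-\mu')\}^2\to V(\mu-\mu')$. The result now follows from \eqref{eq:lin}.
\end{proof}

We next embed Example \ref{ex:mm} in a family. For $f\in\G$, put $f_n=f\mathbf 1_{(0,\log k]}$ and $\delta_n=k^{-1/2}\sup|f_n|$. Elements of $\G$ grow at most polynomially on $[0,\infty)$, so $\sqrt k\,\delta_n^2\to0$. For fixed $\vartheta$ and large $n$,
\begin{equation}\label{eq:int}
\lambda_\vartheta(x)=\sum_{i\ge1}\frac{e^{-ix}}{\omega_i}+\frac{\vartheta}{\sqrt k}\,\frac{e^{-x}}{\omega_1}f_n(x-L),\qquad x>0,
\end{equation}
is positive. Let $\Pi_t$ be independent Poisson processes with this intensity, and let $\xi_t$ be the largest point of $\Pi_t$. Define $X_t$ from the $\xi_t$ as in Example \ref{ex:mm}, and call its law $P_{n,\vartheta}$. The value $\vartheta=0$ recovers that example.

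\begin{appxlem}[Perturbed moving maxima]\label{lem:mm}
Under Assumption \ref{as:k}, $P_{n,\vartheta}$ is admissible for each $\vartheta$, with
\begin{equation}\label{eq:gn}
g_n(x)=\gamma\{L+x+\vartheta k^{-1/2}\phi(x)\},\qquad\phi(x)=\langle T_xf,N\rangle/\omega_1.
\end{equation}
The laws of the $\Theta_j$ do not depend on $\vartheta$. With $(N\star\mu)(y)=\int_{[0,y]}N(y-x)e^x\mu(dx)$,
\begin{equation}\label{eq:mmV}
S=\|N\|^2/\omega_1,\qquad V(\mu)=\|N\star\mu\|^2/\omega_1.
\end{equation}
\end{appxlem}

\begin{proof}
\textbf{Step 1 (margins).} The function $\phi$ is an integral of shifts of $f$, so it lies in $\G$. Define $\phi_n$ in the same way from $f_n$. Then
\[
\omega_1e^{-v}\phi_n(v)=\sum_j\int_{v+z_j}^\infty f_n(y)e^{-y}dy,
\]
so $|\phi_n|$ and $|\phi_n'-\phi_n|$ are at most $\sup|f_n|$. For $0<\epsilon<1$,
\begin{equation}\label{eq:phin}
\sup_{x\ge0}e^{-\epsilon x}|\phi_n(x)-\phi(x)|\le C\int_{\log k}^\infty|f(y)|e^{-\epsilon y}dy\to0.
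\end{equation}
The variable $W_t/\gamma-L$ has distribution function
\[
(1-\alpha e^{-v})\exp\{-\vartheta k^{-1/2}\alpha e^{-v}\phi_n(v)\},\qquad v>-L.
\]
Its survival function is at most $2\alpha e^{-v}$, so $\|W_t\|_2\le C$. Uniformly in $v\ge-2$, its survival function and density are
\[
\alpha e^{-v}\bigl[1+\vartheta k^{-1/2}\phi_n(v)\{1+O(\alpha)\}\bigr]\qquad\text{and}\qquad\alpha e^{-v}\{1+O(\delta_n)\}.
\]
Inversion gives, uniformly in $x\ge-1$, that $Q_n'(x)=\gamma+O(\delta_n)$ and
\[
Q_n(x)/\gamma=L+x+\vartheta k^{-1/2}\phi_n(x)\{1+O(\alpha)\}+O(\delta_n^2).
\]
With \eqref{eq:phin}, this proves parts (i) and (iv) of Assumption \ref{as:m}. The other parts follow from stationarity.

\textbf{Step 2 (dependence).} Each $\xi_t$ can be written as a function of a uniform variable $e_t$, and $X_t$ depends only on $\xi_{t-J},\ldots,\xi_t$. This gives Assumption \ref{as:d}(i) and (ii). Up to an event of probability $O(\alpha^2)$, exceedances at $t$ and $t+j$ come from the same shock. Setting $z_i=\infty$ for $i>J$, we obtain
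\[
R_j(x,y)=\omega_1^{-1}\sum_{i=0}^J\min(e^{-x-z_i},e^{-y-z_{i+j}}).
\]
This is part (iii), with $\Theta_j=e^{z_i-z_{i+j}}$ and $i$ drawn with probability $e^{-z_i}/\omega_1$. Summing over lags gives, for $x,y\ge0$,
\[
\omega_1R(x,y)=\sum_{i,j=0}^Je^{-\max(x+z_i,\,y+z_j)}=\langle N(\cdot-x),N(\cdot-y)\rangle.
\]
Now \eqref{eq:mmV} follows from $S=R(0,0)$ and \eqref{eq:VR}.
\end{proof}

\begin{appxlem}[Approximation by profiles]\label{lem:app}
Let $g$ be positive, continuous and nondecreasing on $[0,\infty)$, with $\|g\|<\infty$. There are cluster profiles $N_A$ with $\|N_A/A-g\|\to0$ as $A\to\infty$. For each rule, the map $g\mapsto g\star\mu$ is bounded in $\|\cdot\|$, and
\begin{equation}\label{eq:adj}
\langle f,g\star\mu\rangle=\int\langle T_xf,g\rangle\,\mu(dx),\qquad f\in\G.
\end{equation}
\end{appxlem}

\begin{proof}
Take $N_A(x)=\lfloor Ag(\min(x,A))\rfloor$ and use dominated convergence. Minkowski's inequality bounds the norm of the map by $\int e^{x/2}|\mu|(dx)$. Fubini's theorem gives \eqref{eq:adj}.
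\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem \ref{tm:clt}]
By exactness and Assumption \ref{as:m}(iv),
\[
\int Q_n\,d\mu-Q_n(\ell)=\int(Q_n-g_n)\,d\mu-(Q_n-g_n)(\ell)=o(k^{-1/2}).
\]
Apply Lemmas \ref{lem:cov} and \ref{lem:clt}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pn:w}]
Write $\mu_W=\delta_0+\ell\nu$ with $\nu=e^{-x}dx-\delta_0$. The function $M_\nu(s)=s/(1-s)$ has modulus one on $\Rea s=1/2$. Hence $V(\nu)=V(\delta_0)=S$, and $V(\mu_W)=S(1+2r\ell+\ell^2)$ with $|r|\le1$ and
\[
rS=\int_0^\infty R(0,y)\,dy-R(0,0).
\]
For $v\ge0$, direct integration gives
\[
\int_0^\infty\{\min(1,ve^{-y})+\min(e^{-y},v)\}\,dy=\min(1,v)(2+|\log v|),
\]
which proves \eqref{eq:r}. For a profile $N$, \eqref{eq:mmV} gives $r=\langle N,N\star\nu\rangle/\|N\|^2$, where $(N\star\nu)(y)=\int_0^yN-N(y)$. At the function $e^{cx}$, $0<c<1/2$, this ratio equals $c/(1-c)$. Apply Lemma \ref{lem:app} and let $c\uparrow1/2$.
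\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:rule}]
\textbf{Step 1 (positivity and uniqueness of the maximizer).} Define a basis of $\G$ by $\chi_0=1$ and
\[
\chi_i'=\rho_i\chi_i+\chi_{i-1},\qquad\chi_i(0)=0,\qquad1\le i\le D.
\]
On $(0,\infty)$, $\chi_i$ is the convolution of $e^{\rho_0x},\ldots,e^{\rho_ix}$. It is positive there, and it is nondecreasing because $\rho_0=0$. Likewise, $\tilde\chi_i(x)=(-1)^i\chi_i(-x)$ is the convolution of $e^{-\rho_0x},\ldots,e^{-\rho_ix}$. Consider the positive definite matrices
\[
G_+=\Bigl(\int_0^\infty\chi_i\chi_je^{-x}dx\Bigr),\quad G_-=\Bigl(\int_{-\ell}^0\chi_i\chi_je^{-x}dx\Bigr),\quad\tilde G=\Bigl(\int_0^\ell\tilde\chi_i\tilde\chi_je^{x}dx\Bigr).
\]
For $f=\sum_ic_i\chi_i(\cdot-\ell)$, we have $\|T_\ell f\|^2=c^\top G_+c$ and $\|f\|^2=e^{-\ell}c^\top(G_++G_-)c$. The maximizers in \eqref{eq:kappa} thus correspond to the eigenvectors of $G_-^{-1}G_+$ for its largest eigenvalue. All eigenvalues of this matrix are positive.

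Theorem 1 of \citet{KP60} states that if $p_0,p_1,\ldots$ are P\'olya frequency densities of a given order on $[0,\infty)$, then $(p_0*\cdots*p_i)(x)$ is totally positive of that order in $(i,x)$. Exponential densities are P\'olya frequency densities of every order. Apply the theorem to the densities proportional to $e^{-(b+\rho_i)x}$, with $b$ large. After removing positive factors from rows and columns, we find that every determinant $\det(\tilde\chi_{i_p}(x_q))_{p,q}$ with increasing indices $i_p$ and increasing points $x_q>0$ is nonnegative. By the integral form of the Cauchy--Binet formula, all minors of $\tilde G$ are nonnegative.

Now $(G_-)_{ij}=(-1)^{i+j}\tilde G_{ij}$. By Cramer's rule, each entry of $G_-^{-1}$ is therefore a minor of $\tilde G$ divided by $\det\tilde G$. So $G_-^{-1}$ has nonnegative entries and a positive diagonal. The entries of $G_+$ are positive, and hence so are those of $G_-^{-1}G_+$. By Perron's theorem, the largest eigenvalue is simple and has an eigenvector $c$ with positive entries. Then $N_*=\sum_ic_i\chi_i$ is positive and nondecreasing on $[0,\infty)$. This proves (i).

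\textbf{Step 2 (constant modulus).} The first-order condition for \eqref{eq:kappa} is
\begin{equation}\label{eq:euler}
\langle T_\ell g,N_*\rangle=\kappa^2\langle g,f_*\rangle,\qquad g\in\G.
\end{equation}
Taking $g=T_xf_*$ gives $\langle T_xN_*,N_*\rangle=\kappa^2\langle T_xf_*,f_*\rangle$ for $x\ge0$. The functions $N_*(x)e^{-x/2}$ and $\kappa f_*(x)e^{-x/2}$, extended by zero to $x<0$, thus have the same autocorrelation. Their Fourier transforms have the same modulus. So the rational function $M=\kappa^2\Lap f_*/\Lap N_*$ satisfies $|M|=\kappa$ on $\Rea s=1/2$. In particular, it has no pole on that line.

\textbf{Step 3 (no poles to the left).} Let $\G_{\mathbb C}$ be the complex span of $\G$. The transform $\Lap$ maps it onto the functions $P(s)/\prod_{i=0}^D(1-\rho_i-s)$, with $P$ a polynomial of degree at most $D$. We have $\Lap(g')=(1-s)\Lap g-g(0)$, and $g(0)=0$ exactly when $\deg P<D$. Put $B=\partial-1/2$. Integration by parts gives $2\Rea\langle Bg,g\rangle=-|g(0)|^2$, so
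\begin{equation}\label{eq:flip}
\|(B-\zeta)g\|^2-\|(B+\bar\zeta)g\|^2=2(\Rea\zeta)\,|g(0)|^2,\qquad g\in\G_{\mathbb C},\ \zeta\in\mathbb C.
\end{equation}

Suppose that $\Lap N_*(s_0)=0$ with $\Rea s_0<1/2$, and put $\zeta=1/2-s_0$. There is $g\in\G_{\mathbb C}$ with $\Lap g=\Lap N_*/(s_0-s)$. It satisfies $g(0)=0$ and $(B-\zeta)g=N_*$. Thus $f_*=(B-\zeta)T_{-\ell}g$. Set $\tilde f=(B+\bar\zeta)T_{-\ell}g$. Applying \eqref{eq:flip} to $T_{-\ell}g$ and to $g$ gives
\[
\|\tilde f\|\le\|f_*\|,\qquad\|T_\ell\tilde f\|=\|N_*\|=\kappa\|f_*\|.
\]
Hence the real and imaginary parts of $\tilde f$ are maximizers or zero, and Step 1 shows that $\tilde f$ is a complex multiple of $f_*$. Since $\tilde f(\ell)=g'(0)=f_*(\ell)>0$, we get $\tilde f=f_*$. This means $(\zeta+\bar\zeta)g=0$, a contradiction.

All poles of $M$ therefore lie in $\Rea s>1/2$. Also, $M$ is real on the real axis, and $M(\infty)=\kappa^2f_*(0)/N_*(0)$ is finite. Partial fractions give $M=M_{\mu_*}$, where $\mu_*$ is an atom at zero plus a real exponential polynomial density of order $e^{-\eta x}$ for some $\eta>1/2$. So $\mu_*$ is a rule, and $N_*\star\mu_*=\kappa^2f_*$ by uniqueness of Laplace transforms.

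\textbf{Step 4 (exactness).} Define $Ug=\int T_xg\,\mu_*(dx)-T_\ell g$ on $\G$. By \eqref{eq:adj} and \eqref{eq:euler}, $\langle Ug,N_*\rangle=0$ for all $g\in\G$. The operator $U$ commutes with $\partial$, so its range is invariant under $\partial$. If the range were nonzero, it would contain an eigenfunction $e^{\rho_ix}$. But $\langle e^{\rho_ix},N_*\rangle>0$. Thus $U=0$, and evaluation at zero shows that $\mu_*$ is exact. Step 2 and Theorem \ref{tm:clt} now give (ii).

\textbf{Step 5 (uniqueness of the rule).} Let $\mu$ be exact, with $V(\mu)\le S\kappa^2$ for every profile. By \eqref{eq:mmV}, part (i) and Lemma \ref{lem:app}, $\|N_*\star\mu\|\le\kappa\|N_*\|=\kappa^2\|f_*\|$. The function $x\mapsto\langle T_xf_*,N_*\rangle$ lies in $\G$. Exactness and \eqref{eq:adj} therefore give
\[
\langle f_*,N_*\star\mu\rangle=\|N_*\|^2=\kappa^2\|f_*\|^2.
\]
Equality in the Cauchy--Schwarz inequality forces $N_*\star\mu=\kappa^2f_*$. Hence $M_\mu=M$ and $\mu=\mu_*$.
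\end{proof}

\begin{proof}[Proofs of Theorem \ref{tm:lb} and Corollary \ref{cy:sharp}]
Part (i) is Lemma \ref{lem:mm}. For (ii), the data in the window are a function of $n_0=|\mathcal T_n|+J$ of the processes $\Pi_t$, and this function does not involve $\vartheta$. It suffices to prove the bound when those processes are observed. Note that $n_0\alpha\sim k$.

Write \eqref{eq:int} as $\lambda_\vartheta=\lambda_0(1+\vartheta\psi_n)$. Then $\psi_n(L+x)=k^{-1/2}f_n(x)\{1+O(\alpha)\}$, so
\[
\sup|\psi_n|\to0,\qquad n_0\int\psi_n^2\lambda_0\to\mathcal I\equiv\|f\|^2/\omega_1.
\]
With sums taken over all points of the $n_0$ processes, the log-likelihood ratio is $\sum\log(1+\vartheta\psi_n)-\vartheta n_0\int\psi_n\lambda_0$. Put $\Delta_n=\sum\psi_n-n_0\int\psi_n\lambda_0$. Under $\vartheta=0$, this variable is centered and its cumulant of order $j\ge2$ is $n_0\int\psi_n^j\lambda_0$. Hence $\Delta_n\to_dN(0,\mathcal I)$. Similarly, $\sum\psi_n^2\to_p\mathcal I$. The log-likelihood ratio therefore equals $\vartheta\Delta_n-\vartheta^2\mathcal I/2+o_p(1)$. By \eqref{eq:gn},
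\[
\sqrt k\,(\log q_{n,\vartheta}-\log q_{n,0})\to\vartheta\gamma\phi(\ell).
\]

Under such a likelihood expansion, if the normalized change of the target tends to $\vartheta b$, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW96} bounds the left side of \eqref{eq:lam} below by $E\Lambda(b\,\mathcal I^{-1/2}Z)$. Here, by \eqref{eq:mmV},
\[
\frac{b^2}{\mathcal I}=\frac{\gamma^2\langle T_\ell f,N\rangle^2}{\omega_1\|f\|^2}=\gamma^2S\,\kappa(N,f)^2.
\]
This proves (ii). The Cauchy--Schwarz inequality gives $\kappa(N,f)\le\kappa$. By Theorem \ref{tm:rule}(i) and Lemma \ref{lem:app}, there are profiles with $N_A/A\to N_*$, and then $\kappa(N_A,f_*)\to\kappa$.

For the corollary, $\hat q_{\mu_*}$ guarantees $\kappa^2$. If $\hat q_n$ guarantees $c$, the left side of \eqref{eq:lam} with $\Lambda(x)=\min(x^2,A)$ is at most $c\gamma^2S$. Letting $A\to\infty$ gives $c\ge\kappa(N,f)^2$ for all $N$ and $f$.
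\end{proof}

\begin{proof}[Proof of Corollary \ref{cy:par}]
\textbf{Step 1 (VaR).} In the orthonormal basis $1,x-1$, the shift $T_\ell$ has matrix $\left(\begin{smallmatrix}1&\ell\\0&1\end{smallmatrix}\right)$. Its norm is the positive root of $\kappa-1/\kappa=\ell$. It is attained at $f_*=1+\kappa(x-1)$, for which $N_*=\kappa(\kappa-1+x)$. With $\theta=\kappa/(\kappa-1)$,
\[
M(s)=\kappa\,\frac{1+(\kappa-1)s}{\kappa-(\kappa-1)s}=-\kappa+(1+\kappa)\frac{\theta}{\theta-s}.
\]
So $\mu_*=-\kappa\delta_0+(1+\kappa)\theta e^{-\theta x}dx$. Since $1+\kappa=\ell\theta$, we have $\int\hat Q\,d\mu_*=\hat Q(0)+\ell\hat\gamma_\theta$.

\textbf{Step 2 (ES).} Let $\gamma_n$ be the slope of $g_n$, and put $r_n=Q_n-g_n$. By Assumption \ref{as:m}(i) and (iv), $\gamma_n\to\gamma$ and $|r_n(x)|\le o(1)(1+x)$. Hence $|e^{r_n(x)}-1|\le o(k^{-1/2})e^{2\epsilon x}$ uniformly, for each $\epsilon>0$. As $\gamma<1$, integration gives
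\begin{equation}\label{eq:es}
\log\mathrm{ES}_n=g_n(\ell)-\log(1-\gamma_n)+o(k^{-1/2}).
\end{equation}
Next,
\[
\hat\gamma_\theta-\gamma_n=\theta^2\int_0^\infty(\hat Q-g_n)e^{-\theta x}dx-\theta\,(\hat Q-g_n)(0).
\]
By Lemma \ref{lem:clt}, this is $O_p(k^{-1/2})$ for each $\theta\ge1$. So is its derivative in $\theta$, uniformly on compact subsets of $(1,\infty)$. Thus $\hat\theta\to_p\theta(\ell')$ and $\hat\gamma_{\hat\theta}=\hat\gamma_{\theta(\ell')}+o_p(k^{-1/2})$. The delta method gives
\[
\log(\widehat{\mathrm{ES}}_*/\mathrm{ES}_n)=\hat Q(0)+\ell'\hat\gamma_{\theta(\ell')}-g_n(\ell')+o_p(k^{-1/2}).
\]
Step 1 and Theorem \ref{tm:rule}, both at the horizon $\ell'$, give the limit law.

For the lower bound, $\phi$ is affine, so \eqref{eq:gn} and \eqref{eq:es} give $\sqrt k(\log\mathrm{ES}_{n,\vartheta}-\log\mathrm{ES}_{n,0})\to\vartheta\gamma\phi(\ell')$. The preceding proof applies with $\ell'$ in place of $\ell$.
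\end{proof}

\subsection{Verification for the GARCH example}
\begin{proof}[Proof of Proposition \ref{pn:garch}]
Put $A_t=1+a(\varepsilon_t^2-1)$, so that $\sigma_{t+1}^2=1+A_t\sigma_t^2$. Here $EA_t=1$ and $\varrho_a\equiv EA_t^{1/2}<1$. The variable $A_t$ has a density and moments of all orders. The Kesten--Goldie theorem \citep[Theorem 4.1]{Go91} therefore gives $P(\sigma_0>y)\sim cy^{-2}$ with $c>0$.

\textbf{Step 1 (admissibility).} Integrating this tail against the normal density shows that $X_0$ has survival function $\sim cy^{-2}/2$ and density $\sim cy^{-3}$. This gives Assumption \ref{as:m}(i) with $\gamma=1/2$, and stationarity gives (ii) and (iii).

Suppose that $\sigma_1$ is replaced by some $\sigma_1'\ge1$ and later innovations are kept. Then
\begin{equation}\label{eq:couple}
|\sigma_j-\sigma_j'|\le|\sigma_j^2-\sigma_j'^2|^{1/2}\le(A_1\cdots A_{j-1})^{1/2}(\sigma_1+\sigma_1').
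\end{equation}
Since $|\log\sigma_j-\log\sigma_j'|^2\le C|\sigma_j-\sigma_j'|$ and $E\sigma_1<\infty$, Assumption \ref{as:d}(i) follows. Now take $\sigma_1'$ to be an independent copy of $\sigma_1$. The map $\sigma\mapsto P(\sigma\varepsilon_j>b_2)$ is Lipschitz with constant $C/b_2$. For $b_1,b_2\ge e^{Q_n(-1)}$, \eqref{eq:couple} gives
\[
|\Cov(\mathbf 1\{X_0>b_1\},\mathbf 1\{X_j>b_2\})|\le\frac{C\varrho_a^{j-1}}{b_2}E[(\sigma_1+\sigma_1')\mathbf 1\{X_0>b_1\}]\le\frac{C\varrho_a^{j}}{b_1b_2}\le C\alpha\varrho_a^j.
\]
The middle inequality holds because $\sigma_1$ and $X_0$ both have tails of order $y^{-2}$. This is Assumption \ref{as:d}(ii).

Finally, $\sigma_j^2-\sigma_0^2A_0\cdots A_{j-1}$ has moments of all orders. By Breiman's lemma, $P(\sigma_0^2Y>y)\sim cEY/y$ for every $Y\ge0$ that is independent of $\sigma_0$ and has a finite, positive second moment. Hence
\[
R_j(x,y)=2E\min\{e^{-x}(\varepsilon_0)_+^2,\ e^{-y}(\varepsilon_j)_+^2A_0\cdots A_{j-1}\}.
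\]
This is Assumption \ref{as:d}(iii) with $\Theta_j=(\varepsilon_j)_+^2A_*A_1\cdots A_{j-1}/\varepsilon_*^2$. Here $\varepsilon_*^2$ is an independent chi-square variable with three degrees of freedom, and $A_*=1+a(\varepsilon_*^2-1)$.

\textbf{Step 2 (the limit $a\to0$).} Let $\psi_i(v)=|v|^i\min(1,e^v)$ for $i=0,1$, so that $\psi_i(v)\le e^{v/2}$. We have
\[
E\log A_t=-a^2+O(a^3),\qquad\mathrm{Var}\log A_t=2a^2+O(a^3),\qquad\varrho_a=1-a^2/4+O(a^3).
\]
Also $E|\log A_t|^3=O(a^3)$. For $j=\lceil t/(2a^2)\rceil$, the sum $\sum_{i=1}^{j-1}\log A_i$ thus converges in law to $B_t-t/2$, with $B$ a standard Brownian motion. Put $Y=\log(\varepsilon_1^2/\varepsilon_*^2)$, independent of $B$. The bound $E\Theta_j\le1$ gives uniform integrability, and $E\Theta_j^{1/2}\le C\varrho_a^{j-1}\le Ce^{-t/16}$ gives domination in $t$ for small $a$. Therefore
\[
2a^2\sum_{j\ge1}E\psi_i(\log\Theta_j)\to\frac12\int_0^\infty E\psi_i(Y+B_t-t/2)\,dt=E\int_{\mathbb R}\psi_i(v)\min(1,e^{Y-v})\,dv.
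\]
The factor $1/2$ is $P(\varepsilon_j>0)$. The equality uses the occupation density $2\min(1,e^{-v})$ of $B_t-t/2$. The inner integral is $\min(1,e^Y)(2+|Y|)$ for $i=0$ and $\min(1,e^Y)(2+|Y|+Y^2/2)$ for $i=1$.

The variable $e^{Y/2}$ has density $(4/\pi)(1+x^2)^{-2}$ on $(0,\infty)$. Hence $E[\min(1,e^Y)|Y|^i]=(8/\pi)2^ic_i$, where $c_i=\int_0^1x^2|\log x|^i(1+x^2)^{-2}dx$. Expanding $x^2(1+x^2)^{-2}$ in powers of $x$ and using Abel summation gives
\[
c_0=\frac\pi8-\frac14,\qquad c_1=\frac{\mathsf C}2-\frac\pi8,\qquad c_2=\frac{\pi^3}{32}-\mathsf C.
\]
By \eqref{eq:r}, $r\to r_0=1/2+c_2/\{2(c_0+c_1)\}$, which is the stated limit. The function $(e^\ell-1-\ell^2)/\ell$ is convex. It tends to $1$ at zero and is below $1.25<2r_0$ at $\ell=\log7.7$. So $1+2r_0\ell+\ell^2>d$ for $1<d\le7.7$.
\end{proof}

\end{document}
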